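\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\newcommand{\myparagraph}[1]{\par\medskip\noindent\textit{#1}}

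\title[A short proof of testable learning for PTFs]
{A Short Proof that Polynomial Threshold Functions are Testably Learnable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Slot, Tiegel \& Wiedmer proved that polynomial threshold functions of any fixed
degree $d$ are testably learnable under the standard Gaussian, with excess
error~$\e$, in time $n^{\poly(1/\e)}$. We give a short proof of their theorem.
To approximate $\sign(p)$ by a polynomial under a distribution that passes the
test, we first approximate the resolvents $1/(p-\ii s)$. For these, the error is
a bounded function times a low-degree polynomial, so the tester controls it
directly. An integral over $s$ then recovers the sign. The analysis needs only
Hermite expansions, hypercontractivity and the Carbery--Wright inequality. It
lowers the original exponent $O_d(\e^{-4d\cdot 7^d})$ of the running time to
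$O_d(\e^{-4d-2}\log(1/\e))$, though it does not reach the near-optimal exponent
that Diakonikolas \& Kane recently obtained with heavier tools.
\end{abstract}

\maketitle

\section{Introduction}

In agnostic learning, one is given independent samples from an unknown
distribution $\cD$ on $\R^n\times\{\pm1\}$ and competes with a class $\cF$ of
boolean functions. Writing
\[
  L(f)\coloneqq\Prob_{(x,z)\sim\cD}[f(x)\neq z],
  \qquad \opt\coloneqq\inf_{f\in\cF}L(f),
\]
the aim is to find a classifier $\hat f$, which may lie outside $\cF$, with
$L(\hat f)\le\opt+\e$. Efficient algorithms for this task typically assume that
the examples $x$ follow a specific law, such as $\cN(0,I_n)$. A user cannot
confirm this assumption from a sample. Since $\opt$ is unknown, the user cannot
confirm the conclusion either.

\subsection{Testable learning}
The model of Rubinfeld \& Vasilyan~\cite{RV} makes the algorithm responsible for
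checking whichever properties of the data it relies on. Below, `with high
probability' means with probability at least $0.99$.

\begin{definition}[Testable learning~\cite{RV}]\label{def:testable}
A tester and a learner \emph{testably learn} $\cF$ with respect to $\cN(0,I_n)$
up to error $\e$ if they meet two requirements for every $\cD$.
\begin{enumerate}
\item (Soundness). Whenever the tester accepts a sample from $\cD$ with high
probability, the learner returns, with high probability, an $\hat f$ with
$L(\hat f)\le\opt+\e$.
\item (Completeness). Whenever the examples are distributed as $\cN(0,I_n)$, the
tester accepts with high probability.
\end{enumerate}
\end{definition}

\subsection{Our contributions}
A \emph{polynomial threshold function} (PTF) of degree $d$ is a function
$\sign(p)$, where $p$ is a real polynomial on $\R^n$ with $\deg p\le d$, and
$\sign(0)=1$. We give a new proof of the main result of Slot, Tiegel \&
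Wiedmer~\cite{STW}.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
For fixed $d$, time and sample size $n^{\poly(1/\e)}$ suffice to testably learn
degree-$d$ PTFs with respect to $\cN(0,I_n)$ up to error~$\e$.
\end{theorem}

The proof consists of one estimate for the Gaussian noise operator
(Lemma~\ref{lem:comm}), one algebraic identity (Lemma~\ref{lem:res}), and the
integral formula for the arctangent. Together they produce an explicit
polynomial that approximates $\sign(p)$ on every sample the tester accepts. We
never decompose $p$ or examine its derivatives, and we need neither sandwiching
polynomials nor duality. The fooling result on which~\cite{STW} is built comes
out as a by-product (Remark~\ref{rem:fooling}).

\myparagraph{Limitations.}
Our running time improves on that of~\cite{STW}, but it is worse than the bound
$n^{\tilde O(d^2/\e^2)}$ of Diakonikolas \& Kane~\cite{DK}. What we offer is a
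simpler proof of Theorem~\ref{thm:informal}. We do not reprove their sharper
estimate.

\subsection{Previous work}\label{sec:previous}
Halfspaces, the case $d=1$, were treated in~\cite{RV}. Gollakota, Klivans \&
Kothari~\cite{GKK} then reduced testable learning to \emph{fooling}: it is enough
that each $f\in\cF$ has nearly its Gaussian mean under every distribution with
nearly Gaussian low-degree moments. Their reduction uses duality to obtain
polynomials that sandwich $f$ pointwise. Klivans, Stavropoulos \&
Vasilyan~\cite{KSV} construct such polynomials directly for PTFs, but with a
degree that grows with the number of relevant directions. We know of two proofs
of Theorem~\ref{thm:informal} in full, and both go through fooling.

\myparagraph{Fooling via a structure theorem.}
The proof in~\cite{STW} adapts an argument of Kane~\cite{Kane} to approximate
moment matching. It replaces $p$ by a multilinear polynomial in more variables,
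and expresses that polynomial through auxiliary ones with small moments. It then
mollifies and Taylor expands the threshold function in the new coordinates,
following the error in the moments through each stage.

\myparagraph{Fooling via the wave equation.}
The proof of Diakonikolas \& Kane~\cite{DK} is much shorter, and it is the closest
to ours. They also create polynomials by applying a linear operator that is
diagonal in the Hermite basis and fixes constants. Their operator averages the
Ornstein--Uhlenbeck wave flow over a random time. Its analysis uses finite speed
of propagation for that flow, a strong anticoncentration lemma for all
derivatives of $p$, a dyadic partition according to $|p|$, and the construction
of a band-limited random time with small high moments. None of these four
ingredients appears below. All three proofs use the Carbery--Wright inequality.

\myparagraph{Sources of our ideas.}
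The step of making $(p-z)q-1$ small and then dividing by $p-z$, for non-real $z$,
is classical in the study of determinate moment problems; see
Riesz~\cite{Riesz}, Fuglede~\cite{Fuglede}, and Putinar \&
Scheiderer~\cite{PS}. Our observation is that in Gaussian space it can be carried
out with $\deg q$ independent of $n$, and that this suffices for
Theorem~\ref{thm:informal}. Lemma~\ref{lem:comm} is in the spirit of Friedrichs'
commutator lemma for mollifiers~\cite{Friedrichs}. The truncated noise operator
is used for ordinary agnostic learning by Pesenti, Slot \& Wiedmer~\cite{PSW},
building on~\cite{KOS}. One-sided bounds on the second moments of polynomials,
as in our tester, appear in work on distribution shift~\cite{GSSV}. The learner
is that of Kalai, Klivans, Mansour \& Servedio~\cite{KKMS}, and we analyze it on
the empirical distribution as in~\cite{RV,GKK}.

\section{Technical overview}

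\subsection{Preliminaries}
For $g:\R^n\to\C$, we write $\|g\|_a$ for the $L^a$-norm under $\cN(0,I_n)$. For
a distribution $\mu$ on $\R^n$, we write
$\|g\|_\mu\coloneqq(\E_\mu|g|^2)^{1/2}$. Polynomials are real unless stated
otherwise. Let $(H_\alpha)$ be the orthonormal Hermite basis. Any $g$ with
$\|g\|_2<\infty$ has the orthogonal expansion $g=\sum_{j\ge0}g_j$, where
\[
  g_j\coloneqq\sum_{|\alpha|=j}\E_{X\sim\cN(0,I_n)}[g(X)H_\alpha(X)]\cdot H_\alpha .
\]
Each $g_j$ is a (complex) polynomial, so it is defined at every point of $\R^n$.
For $\rho\in[0,1]$, the \emph{noise operator} is
$T_\rho g\coloneqq\sum_j\rho^jg_j$. It satisfies
$T_\rho g(X)=\E[g(Y)\mid X]$, where $Y=\rho X+\sqrt{1-\rho^2}\,Z$ and $X,Z$ are
independent standard Gaussian vectors~\cite[Chapter~11]{OD}. We use three
standard facts.

\begin{fact}[Hypercontractivity~\cite{Nelson,OD}]\label{fact:hyper}
Let $a\ge2$ and $\rho=(a-1)^{-1/2}$. Then $\|T_\rho g\|_a\le\|g\|_2$ for all $g$.
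In particular, $\|h\|_a\le(a-1)^{\ell/2}\|h\|_2$ for polynomials $h$ of degree at
most $\ell$.
\end{fact}

The case of complex $g$ follows from the real one, as $|T_\rho g|\le T_\rho|g|$.

\begin{fact}[{Carbery--Wright~\cite[Theorem~8]{CW}}]\label{fact:CW}
There is an absolute constant $C\ge1$ such that
$\Prob_{X\sim\cN(0,I_n)}[|p(X)|\le t]\le Cd\,t^{1/d}$ for all $t>0$ and all
polynomials $p$ with $\deg p\le d$ and $\|p\|_2=1$.
\end{fact}

\begin{fact}[{Uniform convergence~\cite[Theorems~6.8 and~9.2]{SSBD}}]\label{fact:VC}
Let $V$ be an $N$-dimensional space of polynomials. Draw $m\ge C'N/\e^2$ samples
from any $\cD$, where $C'$ is an absolute constant, and let $\hat L$ denote the
empirical loss. With probability at least $0.999$, every $q\in V$ satisfies
$|\hat L(\sign q)-L(\sign q)|\le\e/4$.
\end{fact}

\subsection{Overview of the proof of Theorem~\ref{thm:informal}}
Our tester checks a single property of the empirical distribution.

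\begin{definition}[Domination]
A distribution $\mu$ on $\R^n$ is \emph{$K$-dominated} if
$\|h\|_\mu\le2\|h\|_2$ for every polynomial $h$ of degree at most $K$.
\end{definition}

The same inequality then holds for complex polynomials, by separating real and
imaginary parts. Polynomial regression succeeds on any sample where the concepts
have good low-degree approximations, so our task is to prove the following.

\begin{proposition}\label{prop:approx}
Let $d\ge1$ and $0<\e\le1/2$. There is a $K=O_d(\e^{-4d-2}\log(1/\e))$,
independent of $n$, such that every degree-$d$ PTF $f$ admits a polynomial $h$
with $\deg h\le K$, $\|h\|_2\le1$, and
\[
  \|f-h\|_\mu\le\e\qquad\text{for every $K$-dominated $\mu$.}
\]
\end{proposition}

\myparagraph{Why resolvents help.}
Domination only speaks about polynomials, and the error $f-h$ is not one. The
\emph{resolvent} $R_s\coloneqq1/(p-\ii s)$, for $s>0$, avoids this problem. As
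$p$ is real, we have $|R_s|\le1/s$ on all of $\R^n$. Any complex polynomial $q$
therefore satisfies
\[
  |q-R_s|\le\tfrac1s\,\big|(p-\ii s)q-1\big|\qquad\text{pointwise.}
\]
The expression $(p-\ii s)q-1$ \emph{is} a polynomial, so we only have to make it
small under the Gaussian.

\myparagraph{Choosing the approximation.}
We take $q=AR_s$, where $A$ is the noise operator cut off at a finite degree.
Then $(p-\ii s)q-1$ equals $p\cdot AR_s-A(pR_s)$, which is small because a little
noise barely changes~$p$. Note that $q$ is a polynomial in $x$ and need not be a
polynomial in $p(x)$. This matters, since approximations of the latter kind can
fail to exist for PTFs~\cite[Theorem~16]{STW}.

\myparagraph{Returning to the sign function.}
Integrating $\re R_s$ over $s\ge\delta$ gives $\arctan(p/\delta)$. After scaling,
this differs from $\sign(p)$ by at most $\delta|R_\delta|$. So the remaining
error is controlled by one more resolvent.

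\section{Testable learning of polynomial threshold functions}

We now prove the following precise form of Theorem~\ref{thm:informal}.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:main}
Let $d\ge1$ and $0<\e\le1/2$. Degree-$d$ PTFs on $\R^n$ are testably learnable
with respect to $\cN(0,I_n)$ up to error $\e$ using $(2n)^{O(K)}$ time and
samples, where $K=O_d\big(\e^{-4d-2}\log(1/\e)\big)$.
\end{theorem}

Since $2n\le n/\e$ and $4d+3\le4d\cdot7^d$, this implies the bound
$(n/\e)^{O_d(\e^{-4d\cdot7^d})}$ of~\cite[Theorem~19]{STW}. For larger $\e$, run
the algorithm with $\e=1/2$.

In Sections~\ref{sec:res} and~\ref{sec:sign} we fix $f=\sign(p)$ with
$\deg p\le d$ and $\|p\|_2=1$. This loses nothing, since we may rescale $p$, and
replace $p=0$ by $p=1$.

\subsection{Approximating resolvents}\label{sec:res}
Let $\tau\in(0,1]$ be a parameter, to be fixed in Section~\ref{sec:sign}. Set
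\[
  \Lambda\coloneqq\frac{32d}{\tau^2},\qquad
  \rho\coloneqq1-\frac4\Lambda,\qquad
  k\coloneqq\lceil d\Lambda\ln\Lambda\rceil,\qquad
  Ag\coloneqq\sum_{j\le k}\rho^jg_j .
\]
The operator $A$ is linear, and its values are complex polynomials of degree at
most~$k$. It commutes with taking real parts, and it satisfies $A1=1$ and
$\|Ag\|_2\le\|g\|_2$. We first show that it almost commutes with multiplication
by $p$.

\begin{lemma}\label{lem:comm}
For every bounded measurable $g:\R^n\to\C$, we have
\[
  \|p\cdot Ag-A(pg)\|_2\le\tau\cdot\sup|g|.
\]
\end{lemma}

\begin{proof}
By scaling, assume $\sup|g|=1$. Write $A=T_\rho-B$, where
$Bu\coloneqq\sum_{j>k}\rho^ju_j$. We show that $T_\rho$ and $B$ each contribute
at most $\tau/2$.

With $X,Y$ as in the definition of $T_\rho$,
\[
  \big(p\cdot T_\rho g-T_\rho(pg)\big)(X)=\E\big[(p(X)-p(Y))\,g(Y)\mid X\big].
\]
By Jensen's inequality, the squared $L^2$-norm of this function is at most
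\[
  \E\big[(p(X)-p(Y))^2\big]=2\sum_{j\le d}(1-\rho^j)\|p_j\|_2^2
  \le2d(1-\rho)=\tau^2/4 .
\]

For $B$, let $a\coloneqq1+1/\rho$ and $b\coloneqq2(1+\rho)/(1-\rho)$, so that
$1/a+1/b=1/2$ and $b\le\Lambda$. Since
$Bu=T_{\sqrt\rho}\big(\sum_{j>k}\rho^{j/2}u_j\big)$, Fact~\ref{fact:hyper} gives
\[
  \|Bu\|_a\le\rho^{k/2}\|u\|_2\le\Lambda^{-d}\|u\|_2
  \qquad\text{and}\qquad \|p\|_b\le\Lambda^{d/2}.
\]
Both $\|g\|_2$ and $\|pg\|_2$ are at most $1$. By H\"older's inequality,
\[
  \|p\cdot Bg-B(pg)\|_2\le\|p\|_b\|Bg\|_a+\|B(pg)\|_a
  \le2\Lambda^{-d/2}\le\tau/2. \qedhere
\]
\end{proof}

The next lemma turns this Gaussian estimate into an approximation under $\mu$.

\begin{lemma}\label{lem:res}
Let $\mu$ be $(k+d)$-dominated and let $s>0$. Then $R_s=1/(p-\ii s)$ satisfies
\[
  \|AR_s-R_s\|_\mu\le2\tau/s^2 .
\]
\end{lemma}

\begin{proof}
Let $Q\coloneqq p\cdot AR_s-A(pR_s)$, a complex polynomial of degree at most
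$k+d$. From $pR_s=1+\ii sR_s$ and $A1=1$, we get $Q=(p-\ii s)AR_s-1$. Hence
\[
  AR_s-R_s=R_s\cdot Q\qquad\text{at every point of }\R^n.
\]
Using $|R_s|\le1/s$, then domination, and then Lemma~\ref{lem:comm}, we find
\[
  \|AR_s-R_s\|_\mu\le\frac1s\|Q\|_\mu\le\frac2s\|Q\|_2\le\frac{2\tau}{s^2}.
  \qedhere
\]
\end{proof}

\subsection{Approximating PTFs}\label{sec:sign}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
With $C$ as in Fact~\ref{fact:CW}, choose
\[
  \delta\coloneqq\Big(\frac{\e^2}{32Cd}\Big)^d,\qquad
  \tau\coloneqq\frac{\e\delta}8,\qquad
  K\coloneqq k+d=O_d\big(\e^{-4d-2}\log(1/\e)\big).
\]
Since $\re R_s=p/(p^2+s^2)$, we have
\begin{equation}\label{eq:arctan}
  \varphi\coloneqq\frac2\pi\arctan\frac p\delta
  =\frac2\pi\int_\delta^\infty\re R_s\dif s .
\end{equation}
Our polynomial is $h\coloneqq A\varphi$. It has degree at most $k$, and
$\|h\|_2\le\|\varphi\|_2\le1$. Let $\mu$ be $K$-dominated.

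\myparagraph{The distance from $h$ to $\varphi$.}
The operator $A$ involves finitely many Hermite coefficients, and
$\int_\delta^\infty|\re R_s|\dif s\le\pi/2$ pointwise. So Fubini's theorem lets us
apply $A$ under the integral in~\eqref{eq:arctan}. Minkowski's inequality and
Lemma~\ref{lem:res} then give
\begin{equation}\label{eq:first}
  \|h-\varphi\|_\mu\le\int_\delta^\infty\|AR_s-R_s\|_\mu\dif s
  \le\frac{2\tau}\delta=\frac\e4 .
\end{equation}

\myparagraph{The distance from $\varphi$ to $f$.}
Put $\vartheta\coloneqq\pi/2-\arctan(|p|/\delta)\in(0,\pi/2]$. At every point,
including the zeros of $p$,
\[
  |f-\varphi|=\frac2\pi\vartheta\le\sin\vartheta
  =\frac{\delta}{\sqrt{p^2+\delta^2}}=\delta|R_\delta| .
\]
Domination gives $\|AR_\delta\|_\mu\le2\|AR_\delta\|_2\le2\|R_\delta\|_2$. With
Lemma~\ref{lem:res}, this yields
\begin{equation}\label{eq:second}
  \|f-\varphi\|_\mu
  \le\delta\|R_\delta-AR_\delta\|_\mu+\delta\|AR_\delta\|_\mu
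  \le\frac\e4+2\|\delta R_\delta\|_2 .
\end{equation}
The last norm is a Gaussian one. As $|\delta R_\delta|^2\le\min\{1,\delta^2/p^2\}$,
Fact~\ref{fact:CW} shows that
\[
  \|\delta R_\delta\|_2^2
  \le\int_0^1\Prob_{X\sim\cN(0,I_n)}\Big[|p(X)|\le\frac{\delta}{\sqrt u}\Big]\dif u
  \le2Cd\,\delta^{1/d}=\frac{\e^2}{16}.
\]
Adding~\eqref{eq:first} and~\eqref{eq:second}, we conclude that
$\|f-h\|_\mu\le\e/4+\e/4+\e/2=\e$.
\end{proof}

\subsection{Proof of testable learning of PTFs}
What remains is the usual analysis of $L^1$-regression~\cite{KKMS}, which we
include for completeness.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $K$ from the proof of Proposition~\ref{prop:approx}, and note that
$K\ge\max\{d,1/\e\}$. The polynomials of degree at most $K$ form a space $V$ of
dimension $N\le(n+1)^K$. Draw
\[
  m\coloneqq\big\lceil100\cdot9^KN^2+C'N/\e^2\big\rceil
\]
samples $(x,z)$. Let $\hat\E$ denote the average over them, and let $\mu$ be the
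empirical distribution of the examples $x$.

\myparagraph{The algorithm.}
The tester forms the matrix
$M\coloneqq(\E_\mu[H_\alpha H_\beta])_{|\alpha|,|\beta|\le K}$ and accepts when
$M\preceq4I$. This condition says exactly that $\mu$ is $K$-dominated. The
learner finds, by linear programming, a $q\in V$ minimizing $\hat\E|q(x)-z|$. It
returns $\hat f\coloneqq\sign(q-\theta)$, where $\theta\in[-1,1]$ minimizes the
empirical loss. Both take time $\poly(m,n)=(2n)^{O(K)}$.

\myparagraph{Completeness.}
For Gaussian examples, $M$ has mean $I$. By Fact~\ref{fact:hyper}, each entry has
variance at most $\|H_\alpha\|_4^2\|H_\beta\|_4^2/m\le9^K/m$. In Frobenius norm,
therefore, $\E\|M-I\|_F^2\le0.01$. By Markov's inequality, $\|M-I\|_F\le1$ with
probability at least $0.99$, and in that case the tester accepts.

\myparagraph{Soundness.}
Suppose that the sample is accepted. Let $f$ be any degree-$d$ PTF, and let $h$
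be its approximation from Proposition~\ref{prop:approx}. A uniformly random
threshold in $[-1,1]$ misclassifies $(x,z)$ with probability at most
$|q(x)-z|/2$. By the optimality of $\theta$ and of $q$,
\[
  \hat L(\hat f)\le\tfrac12\hat\E|q(x)-z|\le\tfrac12\hat\E|h(x)-z|
  \le\hat L(f)+\tfrac12\|f-h\|_\mu\le\hat L(f)+\frac\e2 .
\]
Both $f$ and $\hat f$ are signs of elements of $V$. On the event of
Fact~\ref{fact:VC}, it follows that $L(\hat f)\le L(f)+\e$ for all $f$ at once.
Thus, for every $\cD$, the probability that the sample is accepted and
$L(\hat f)>\opt+\e$ is at most $0.001$.

To match the constant in Definition~\ref{def:testable}, let the learner draw two
independent samples and use one that passes the test, if there is one. When the
tester accepts with probability at least $0.99$, this learner fails with
probability at most $0.01^2+2\cdot0.001<0.01$.
\end{proof}

\begin{remark}[Moment matching and fooling]\label{rem:fooling}
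Proposition~\ref{prop:approx} also recovers~\cite[Proposition~12]{STW}. Let $\mu$
be any distribution whose moments of degree at most $2K$ are within
$\eta\coloneqq\e/(4^KN)$ of the Gaussian ones, and define $M$ as above. By the
three-term recurrence for Hermite polynomials, the absolute values of the
coefficients of $H_\alpha$ sum to at most $2^{|\alpha|}$. Hence
$\|M-I\|_F\le4^KN\eta=\e$. So $\mu$ is $K$-dominated, and
$|\E_\mu h-\E_{\cN(0,I_n)}h|\le\e\|h\|_2$ for all $h\in V$. The polynomial of
Proposition~\ref{prop:approx} approximates $f$ under $\mu$ and under
$\cN(0,I_n)$ simultaneously. Therefore $|\E_\mu f-\E_{\cN(0,I_n)}f|\le3\e$ for
every degree-$d$ PTF $f$.
\end{remark}

\end{document}
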